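\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Learn}{\mathrm{Learn}}
\newcommand{\Sweep}{\mathrm{Sweep}}
\newcommand{\Batch}{\mathrm{Batch}}

\begin{document}

\title{The Number of Stages in Hierarchical Concomitant Group Testing of Any Fixed Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A standard group test computes an OR of hidden items, and a concomitant group test computes an AND of disjoint ORs. We study the hierarchy that begins with these two models. A test evaluates an unknown AND/OR tree of depth at most $d$, whose leaves are at most $k$ distinct items out of $n$. For every fixed $d\ge 2$, we determine up to constant factors how many adaptive stages a randomized design needs to recover the tree, for all test budgets $T$ between $k^{1+\epsilon}\log_2 n$ and $\exp(k^{c})$. Here $\epsilon>0$ is any constant, $c>0$ depends only on $d$, and $k$ is known and large. The answer is $(\log k)^{d-1}/\log(2+\log T/\log k)$. Thus, with a budget polynomial in $k$, each additional level multiplies the number of stages by $\Theta(\log k)$. In particular, a polynomial-time design uses $O((\log k)^{d-1})$ stages and $k\log_2 n+O(k^{1+\epsilon})$ tests, while even $\exp(k^c)$ tests cannot bring the number of stages below order $(\log k)^{d-2}$. Both bounds come from the sharpness of the threshold of a depth-$d$ formula under random tests.
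\end{abstract}

\section{Introduction}

Group testing seeks a few relevant items in a large population by testing pools of items. A design has two main costs: the number of tests, and the number of \emph{stages}, where the tests of a stage are chosen together and can be run simultaneously. When an experiment takes hours or days, the second cost determines how long the search lasts.

In the standard model, a pool is positive when it contains a defective item, and two stages suffice for an order-optimal number of tests \cite{DGV}. Bui and Scarlett \cite{BS} introduced \emph{concomitant group testing} (ConcGT), in which a positive pool has to meet each of $m$ hidden disjoint sets. They gave randomized designs with at most three stages for $m=2$ and a deterministic design with $O(m\log n)$ stages for general $m$, and asked what can be done with limited adaptivity when $m>2$.

These two models are the first two levels of a hierarchy, in which requirements and alternatives are nested to depth $d$. In this paper, we find the cost in stages of every fixed level of this hierarchy.

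\subsection{Motivation}

ConcGT assumes that a single item suffices to meet each requirement. The applications suggested in \cite{BS} lead to deeper rules once this assumption is dropped.
\begin{itemize}
\item A treatment may have to block several pathways, each of which can be blocked by any one of several \emph{combinations} of drugs. This rule has depth three.
\item A system may fail when one subsystem fails, a subsystem when all of its redundant units fail, and so on. If no part is shared, this is a fault tree of the kind considered here.
\end{itemize}
Such rules may involve many items, but they usually have few levels. It is therefore natural to fix the depth and let the number of relevant items grow.

\subsection{Problem formulation}

A \emph{formula} is a rooted tree whose internal nodes (gates) are labeled AND or OR, and whose leaves are distinct items. For a set $X$ of items, $f(X)$ is the value of the formula $f$ when the items of $X$ are set to $1$ and all others to $0$. We identify formulas that compute the same function, and we call the leaves the \emph{relevant} items.

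Let $\Pi_0=\Sigma_0$ consist of the single items. For $d\ge1$, let $\Pi_d$ consist of the ANDs of one or more $\Sigma_{d-1}$ formulas on disjoint sets of items. Define $\Sigma_d$ in the same way as ORs of $\Pi_{d-1}$ formulas. The fan-ins are unrestricted.

\begin{problem}[Hierarchical ConcGT]\label{prob}
The integers $d$ and $n\ge k\ge2$ are given. There is an unknown formula $f\in\Pi_d$ with at most $k$ leaves, taken from $[n]=\{1,\dots,n\}$. A test on $X\subseteq[n]$ returns $f(X)$. The goal is to recover $f$.
\end{problem}

Nothing else about the shape of $f$ is known. The dual function $X\mapsto1-f([n]\setminus X)$ exchanges AND with OR, so all of our results also hold for $\Sigma_d$. Standard group testing is the class $\Sigma_1$, and ConcGT with an arbitrary number of sets is the class $\Pi_2$.

Let $r^*_d(n,k,T)$ be the least $r$ for which some randomized design always uses at most $r$ stages and $T$ tests in total, and recovers every $f$ in Problem~\ref{prob} with probability at least $0.99$.

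\textbf{Counting bound:} There are at least $\binom nk$ possible functions, so any such design needs $T\ge k\log_2(n/k)-1$.

\subsection{Related work}

\textbf{Stages in search problems.} Multi-stage splitting for standard group testing goes back to Li \cite{Li}. Karp, Upfal and Wigderson \cite{KUW} studied the number of rounds needed to find a maximal independent set from an independence oracle. By complementation, this is the task of finding one minimal positive set of a monotone function. They showed that polynomially many rounds can be necessary. We borrow two ideas from their work: testing the prefixes of a random ordering, and building hard instances from blocks that can only be uncovered one at a time.

\textbf{Thresholds of formulas.} Boppana used the entropy function to bound the amplification of read-once formulas \cite{Bop89}, and proved that depth-$d$ circuits of size $k$ have average sensitivity $O((\log k)^{d-1})$ \cite{Bop97}. Layered formulas with thresholds this sharp are familiar from work on approximate majority \cite{AB,OW,Amano}. Our Lemmas~\ref{lem:slope} and~\ref{lem:blocks} adapt these bounds and constructions to all the test densities that we need. Goldman, Kearns and Schapire \cite{GKS} used random tests near the threshold to identify certain special families of read-once formulas.

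\subsection{Connection to hypermatchings and read-once formulas}

Our formulas are the \emph{monotone read-once formulas} of learning theory, and tests are membership queries. Angluin, Hellerstein and Karpinski \cite{AHK} learn them sequentially with $O(n^2)$ queries. Our use of minterms and maxterms to gain access to subformulas comes from their work. Without a bound on the depth, these formulas cannot be learned with polynomially many queries in polylogarithmically many rounds \cite{BC}.

The dual of a $\Pi_2$ formula detects whether a set contains an edge of a hidden hypermatching. Balkanski, Hanguir and Wang \cite{BHW} learn hypermatchings in $O(\log n)$ rounds with $O(n^2\log^3n)$ queries, or in $O(\log^3n)$ rounds with $O(n\log^5n)$ queries. They prove that $\Omega(\log\log n)$ rounds are needed with polynomially many queries. Their algorithm finds the edges in order of size, and our sweep in Section~\ref{sec:sweep} can be viewed as a replacement for this ordering that works at any depth. To our knowledge, no polynomial-query algorithm with polylogarithmically many rounds was known for any $d\ge3$.

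\subsection{Contributions}

Throughout, $d\ge2$ is fixed, $c=1/(20(d+3))$, and logarithms are natural unless a base is shown. Implied constants depend only on $d$, and on $\epsilon$ where it appears. Our main result is the following.

\begin{theorem}[Optimal number of stages]\label{thm:main}
Fix $d\ge2$ and $\epsilon>0$. For all sufficiently large $k$, all $n\ge k$, and all $T$ with $k^{1+\epsilon}\log_2n\le T\le\exp(k^c)$,
\[
r^*_d(n,k,T)=\Theta\left(\frac{(\log k)^{d-1}}{\log\left(2+\frac{\log T}{\log k}\right)}\right).
\]
In particular, $r^*_d(n,k,T)=\Theta((\log k)^{d-1})$ if $T$ is also bounded by a fixed polynomial in $k$, with constants that then depend on its degree as well.
\end{theorem}

The upper bound comes from one family of designs, analyzed in Section~\ref{sec:design}. For an integer parameter $b\ge2$, put
\begin{equation}\label{eq:param}
\Lambda=3+\log k,\qquad N=200k^2,\qquad \lambda=\lceil\log_bN\rceil,\qquad \gamma=\log\Big(1+\frac{\log b}{2\Lambda}\Big).
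\end{equation}

\begin{theorem}[Randomized designs]\label{thm:upper}
Fix $d\ge2$. For every integer $b\ge2$, there is a randomized design that solves Problem~\ref{prob} with probability at least $0.99$, in time polynomial in $n$ and $b$, using
\[
k\lceil\log_2n\rceil+O\big(kb^d\Lambda^{2d+1}\big)\ \text{tests}\qquad\text{and}\qquad O\big(\lambda^d+\lambda\Lambda^{d-1}/\gamma\big)\ \text{stages}.
\]
In particular, each of the following is attained in polynomial time:
\begin{itemize}
\item[(i)] $k\log_2n+O(k^{1+\epsilon})$ tests in $O((\log k)^{d-1})$ stages, for any fixed $\epsilon>0$;
\item[(ii)] $k\log_2n+O(k(\log k)^{2d+1})$ tests in $O((\log k)^{d+1})$ stages.
\end{itemize}
\end{theorem}

The lower bound, proved in Section~\ref{sec:lower}, applies even to the easier task of finding one minimal positive set.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $d\ge2$. Let $k$ be sufficiently large, $n\ge k$, and $1\le T\le\exp(k^c)$. Suppose that a randomized design with at most $T$ tests and $r$ stages finds a minimal positive set of every $f$ in Problem~\ref{prob} with probability at least $1/2$. Then
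\[
r=\Omega\left(\frac{(\log k)^{d-1}}{\log\left(2+\frac{\log T}{\log k}\right)}\right).
\]
\end{theorem}

Appendix~\ref{app:var} discusses an unknown root type, deterministic designs, and noise.

\subsection{Comparisons}

Table~\ref{tab} summarizes the results. Our stage counts do not depend on $n$. The number of tests in Theorem~\ref{thm:upper}(ii) exceeds the counting bound by only $O(k(\log k)^{2d+1})$. For ConcGT itself, the number of stages no longer grows linearly with $m$. However, the design of \cite{BS} is deterministic, and can use fewer tests when $m$ is small.

\begin{table}[ht]
\centering
\begin{tabular}{|c|l|c|c|}
\hline
Depth & Result & Stages & Tests\\ \hline
1 & \cite{DGV} (deterministic) & 2 & $O(k\log(2n/k))$\\ \hline
2 & \cite{BS} (deterministic) & $O(m\log n)$ & $O(m^2\log n+\sum_is_i\log(n/s_i))$\\
2 & \cite{BHW} & $O(\log n)$ & $O(n^2\log^3n)$\\
2 & \cite{BHW} (lower bound) & $\Omega(\log\log n)$ & $\mathrm{poly}(n)$\\ \hline
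any & \cite{AHK} (deterministic) & sequential & $O(n^2)$\\ \hline
$d$ & Theorem~\ref{thm:upper}(i) & $O((\log k)^{d-1})$ & $k\log_2n+O(k^{1+\epsilon})$\\
$d$ & Theorem~\ref{thm:upper}(ii) & $O((\log k)^{d+1})$ & $k\log_2n+O(k(\log k)^{2d+1})$\\
$d$ & Theorem~\ref{thm:lower} (lower bound) & $\Omega((\log k)^{d-1})$ & $\mathrm{poly}(k)$\\
$d$ & Theorem~\ref{thm:lower} (lower bound) & $\Omega((\log k)^{d-2})$ & $\exp(k^c)$\\ \hline
\end{tabular}
\caption{Comparison with earlier results. Here $d\ge2$ is fixed, and $s_1,\dots,s_m$ bound the set sizes in ConcGT. The rows for \cite{BHW,AHK} correspond to $k=n$.}
\label{tab}
\end{table}

\subsection{Overview of techniques}

As in \cite{BS}, we look for sets that satisfy all requirements except one, since including such a set in every test exposes the remaining requirement. There are two obstacles.
\begin{itemize}
\item[(i)] Requirements that are hard to satisfy hide those that are easy to satisfy. We repeatedly find the items that turn a growing random pool positive, and include them in all later pools. After one iteration, a pool at about the previous critical density is positive with high probability. A formula of bounded depth cannot have too sharp a threshold, so the critical density must have dropped by a definite amount.
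\item[(ii)] The same requirement may be exposed many times, and learning it every time would cost too many tests. We give the recursive calls growing budgets. A call that runs out of budget must exhibit many relevant items, and two calls that exhibit a common item are working on the same requirement.
\end{itemize}
For the lower bound, we pack in as many sharp thresholds as the argument in (i) allows. The block with the highest threshold then hides all the others for a whole stage.

\section{Randomized Design}\label{sec:design}

Until Section~\ref{sec:finish}, the population is $[N]$, with $N$ as in \eqref{eq:param}, and every formula has at most $k$ leaves. Note that $\lambda=O(\Lambda)$ and $1/\gamma=O(\Lambda)$ for all $b\ge2$.

\textbf{Notation and basic facts:} We put formulas in their normal form, in which gates alternate and have at least two children. The \emph{components} of $f\in\Pi_d$ are the children of its root if the root is an AND gate. Otherwise, $f$ is its own only component. Each component lies in $\Sigma_{d-1}$, and is either a single item or has an OR root. A set $X$ \emph{isolates} a component if that component is the only one with value $0$ on $X$.

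A \emph{minterm} is a minimal positive set. A \emph{maxterm} is a minimal set whose complement is negative. The following standard facts (see \cite{AHK}) follow by induction on the tree.
\begin{itemize}
\item[(F1)] The minterms are obtained by descending from the root into all children of each AND gate and into one child of each OR gate. The maxterms are obtained with the two gate types exchanged. Hence a minterm and a maxterm share exactly one item.
\item[(F2)] A set of leaves is contained in a minterm if and only if no two of them have an OR gate as their lowest common ancestor.
\item[(F3)] Fixing some items to $0$ or $1$ in a $\Pi_d$ formula gives a constant or a $\Pi_d$ formula on a subset of its leaves. The same holds for $\Sigma_d$.
\end{itemize}
A test of a restriction of $f$, or of its dual, is carried out by one test of $f$.

\textbf{Threshold bound:} For $u\in\mathbb R$, let $\PP_u$ be the distribution of a pool that contains each item independently with probability $p=1/(1+e^{-u})$. Thus $dp/du=p(1-p)$. The next lemma is proved in Appendix~\ref{app:slope}.

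\begin{lemma}\label{lem:slope}
Let $d\ge2$, let $f\in\Pi_d$ have at most $k$ leaves, and let $z(u)=-\log\PP_u(f=0)$. Then
\[
0\le\frac{d}{du}\log\big(\Lambda+z(u)\big)\le\Lambda^{d-2}.
\]
\end{lemma}

\textbf{The recursive task:} For $f\in\Pi_d$ and $1\le K\le k+1$, we construct a procedure $\Learn_d(f,K)$ that returns either a formula for $f$, or $K$ distinct relevant items of $f$. By duality, it also applies to a function known to be in $\Sigma_d$. We use the following rule throughout.

\begin{quote}
\emph{Stopping rule.} As soon as $\Learn_d(f,K)$ has obtained $K$ distinct relevant items of $f$, directly or from the outputs of its recursive calls, it returns them.
\end{quote}

The output will always be correct. The cost bounds will hold provided that no \emph{bad iteration}, defined below, occurs. We write these bounds as $Kt_d$ tests and $r_d$ stages.

For $d=1$, we may assume that $f$ is an OR, and use ordinary splitting. Start with the single group $[N]$. In each stage, divide every retained group into at most $b$ nearly equal parts, and test them. Retain all positive parts, or $K$ of them if there are more. After $\lambda$ stages, we have all the relevant items or $K$ of them. Thus
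\begin{equation}\label{eq:base}
t_1=b\lambda,\qquad r_1=\lambda.
\end{equation}
From now on, $d\ge2$ and $f\in\Pi_d$.

\subsection{Isolating every component}\label{sec:sweep}

\subsubsection{Procedure}
Suppose that $f(A)=0$, and order the items outside $A$. Consider the shortest prefix $Y$ with $f(A\cup Y)=1$, and call its last item $x$ the \emph{pivot}. A $b$-ary search finds it in $\lambda$ stages with at most $b\lambda$ tests. The item $x$ is relevant, and the set $X_x=(A\cup Y)\setminus\{x\}$ isolates the component containing $x$.

With a sufficiently large constant $C_0=C_0(d)$, set
\[
\delta=\frac{\gamma}{2\Lambda^{d-2}},\qquad\eta=\frac{\delta}{4b},\qquad J=\Big\lceil\frac{C_0K\Lambda}{\eta}\Big\rceil.
\]
The value of $C_0$ chosen at the top level is used in all recursive calls.

The procedure $\Sweep$ starts with $A=\emptyset$, and repeats the following iteration while a test shows that $f(A)=0$:
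\begin{enumerate}
\item Draw $J$ independent uniformly random orderings of $[N]\setminus A$, and find their pivots in parallel.
\item Add these pivots to $A$, and store one set $X_x$ for each of them.
\end{enumerate}

\subsubsection{Correctness}
Every iteration adds a new relevant item, so there are at most $k$ iterations. Unless the stopping rule applies, the procedure ends with $|A|<K$ and $f(A)=1$. Then $A$ meets every component, so every component is isolated by some $X_x$ with $x\in A$.

\subsubsection{Complexity}
In a given iteration, let $\pi$ be the distribution of the pivot of a random ordering. Call the iteration \emph{bad} if it finds fewer than $K$ distinct pivots, and the items that it does not find have total $\pi$-mass greater than $\eta$.

Reveal the $J$ pivots one at a time. While the unseen mass exceeds $\eta$, each pivot is new with conditional probability greater than $\eta$. By the Chernoff bound, conditionally on the past,
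\begin{equation}\label{eq:bad}
\Pr[\text{the iteration is bad}]\le\Pr[\mathrm{Bin}(J,\eta)<K]\le e^{-J\eta/8}\le e^{-C_0\Lambda/8}.
\end{equation}

\begin{lemma}\label{lem:sweep}
If none of its iterations is bad, then $\Sweep$ makes at most $1+4\Lambda^{d-1}/\gamma$ iterations.
\end{lemma}

\begin{proof}
Write $f_A(Y)=f(A\cup Y)$. If $f(A)=0$, then $f_A\in\Pi_d$, and there is a unique $u_A$ with $\PP_{u_A}(f_A=1)=1/2$. Since $\PP_u(f_A=1)\le kp$ and $\PP_u(f_A=0)\le k(1-p)$, we have $|u_A|\le\log(2k)\le\Lambda$.

Consider an iteration that changes $A$ to $A'$ and is followed by another iteration. Then $f(A')=0$ and $\pi([N]\setminus A')\le\eta$. It suffices to prove that
\begin{equation}\label{eq:drop}
u_{A'}\le u_A-\delta,
\end{equation}
because this can happen at most $2\Lambda/\delta=4\Lambda^{d-1}/\gamma$ times.

Let $I_x(p)$ be the probability that $f_A(Y\cup\{x\})\ne f_A(Y\setminus\{x\})$, where $Y$ is a random pool of density $p$. Generating the ordering from independent uniform arrival times in $[0,1]$, and conditioning on the time of $x$, gives $\pi(x)=\int_0^1I_x(p)\,dp$.

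Now take independent pools $Y,Y'$ of density $p$. For each $x\notin A'$ in turn, replace the status of $x$ in $Y$ by its status in $Y'$. The step at $x$ changes $f_A$ from $1$ to $0$ with probability $p(1-p)I_x(p)$. The final pool is contained in $A'\cup Y'$. Hence, if $f_A(Y)=1$ and $f_{A'}(Y')=0$, some step makes such a change. By independence and a union bound,
\[
\PP_u(f_A=1)\,\PP_u(f_{A'}=0)\le p(1-p)\sum_{x\notin A'}I_x(p).
\]
Integrating with respect to $u$ gives
\[
\int_{-\infty}^{\infty}\PP_u(f_A=1)\,\PP_u(f_{A'}=0)\,du\le\pi([N]\setminus A')\le\eta.
\]
On $[u_A,u_A+\delta]$, the first factor is at least $1/2$, and the second is at least its value at the right endpoint. Therefore
\[
\PP_{u_A+\delta}(f_{A'}=0)\le\frac{2\eta}{\delta}=\frac1{2b}.
\]
Apply Lemma~\ref{lem:slope} to $f_{A'}$. We have $z(u_{A'})=\log2$ and $z(u_A+\delta)\ge\log(2b)$, so
\[
\Lambda^{d-2}\,(u_A+\delta-u_{A'})\ge\log\frac{\Lambda+\log(2b)}{\Lambda+\log2}\ge\gamma=2\delta\Lambda^{d-2}.
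\]
This proves \eqref{eq:drop}.
\end{proof}

The number of iterations is $O(\Lambda^d)$, and $J=O(Kb\Lambda^d)$. Thus $\Sweep$ uses
\begin{equation}\label{eq:sweepcost}
O\big(Kb^2\Lambda^{2d+1}\big)\ \text{tests and}\ O\big(\lambda(1+\Lambda^{d-1}/\gamma)\big)\ \text{stages}.
\end{equation}

\subsection{Avoiding repeated work}

\subsubsection{Procedure}
The subroutine $\Batch$ receives a list of at most $K$ restrictions of $f$. Each is in $\Sigma_{d-1}$ and has all of its relevant items in one component of $f$, called its \emph{home}. The homes are unknown and need not be distinct.

Initially all functions in the list are active. In phase $j=1,2,\dots$, put $K_j=\min\{b^j,K\}$ and do the following, until no function is active.
\begin{enumerate}
\item Run $\Learn_{d-1}(h,K_j)$ in parallel for all active functions $h$.
\item If a call returns a formula, output that formula and deactivate the function.
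\item Every other call returns a set of $K_j$ items. Choose a maximal collection of these calls whose sets are pairwise disjoint. Keep their functions active, and discard the others.
\end{enumerate}
The stopping rule of the calling procedure remains in force.

\subsubsection{Correctness and complexity}

\begin{lemma}\label{lem:batch}
Unless the stopping rule applies, $\Batch$ outputs at least one function with each home that occurs in the list. In the absence of bad iterations, it uses at most $Kb\lambda t_{d-1}$ tests and $\lambda r_{d-1}$ stages.
\end{lemma}

\begin{proof}
A discarded function shares a relevant item with one that stays active, so the two have the same home. Hence no home is lost.

In a phase with $K_j=K$, either every call returns a formula or the stopping rule applies. Since $K\le N$, there are at most $\lambda$ phases.

The first phase uses at most $Kbt_{d-1}$ tests. If the stopping rule has not applied after phase $j$, then fewer than $K/K_j$ functions remain active, because their sets are disjoint. The next phase therefore uses at most $(K/K_j)K_{j+1}t_{d-1}\le Kbt_{d-1}$ tests.
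\end{proof}

\subsection{Recovering the formula}

An isolating set exposes only a restriction of a component, since it may contain some leaves of that component. To expose whole components, we find a minterm of $f$ and divide it among them.

\subsubsection{Procedure and correctness}
The procedure $\Learn_d(f,K)$ has five steps. We describe and justify them under the assumption that the stopping rule does not apply.

\textbf{Step 1: Find a maxterm in every component.} Run $\Sweep$. For $x\in A$, the function $Y\mapsto f(X_x\cup Y)$ is a nonconstant restriction of the component containing $x$. Apply $\Batch$ to these functions.

For each formula obtained, choose one of its maxterms $B$ and an item $y\in B$. The set $B$ is disjoint from the corresponding $X_x$, so this formula agrees with $f$ on all supersets of $[N]\setminus B$. Hence $B$ is also a maxterm of $f$. We now have fewer than $K$ \emph{marked maxterms} $(B,y)$. Each lies within one component, and every component contains at least one.

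\textbf{Step 2: Remove conflicts.} Say that $(B,y)$ and $(B',y')$ \emph{conflict} if $y\ne y'$ and their lowest common ancestor is an OR gate. Conflicts occur only within a component. For a family $\cF$ of marked maxterms, put
\[
Z(\cF)=\bigcup_{(B,y)\in\cF}(B\setminus\{y\}).
\]
By (F1), a minterm avoids $B\setminus\{y\}$ exactly when it contains $y$. Together with (F2), this gives
\begin{equation}\label{eq:conflict}
f\big([N]\setminus Z(\cF)\big)=1\iff\cF\text{ has no conflict}.
\end{equation}

Begin with one family for each marked maxterm. In each stage, arrange the current families into as few groups of size at most $b$ as possible. Within a group $\cF_1,\cF_2,\dots$, use \eqref{eq:conflict} to test every member of $\cF_j$ against every $\cF_i$ with $i<j$. Merge the group into one family, keeping only the members that have no conflict with an earlier family.

The merged family has no conflict. Each component represented in the group keeps its members from the first family that represents it. After at most $\lambda$ stages, we therefore have a single conflict-free family $\cF$ that represents every component.

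\textbf{Step 3: Find a minterm.} Let $D_0$ be the set of marked items of $\cF$. Some minterm contains $D_0$ and avoids $Z(\cF)$. Thus these two sets are disjoint, and fixing $D_0$ to $1$ and $Z(\cF)$ to $0$ gives a function $f'$ that is not identically $0$.

We claim that $f'$ is identically $1$ or belongs to $\Pi_{d-1}$. Consider a component $g$, a member $(B,y)$ of $\cF$ within it, and the path from the root of $g$ to $y$. By (F1), $B\setminus\{y\}$ contains a maxterm of each subformula that hangs off an OR gate of this path. Fixing $B\setminus\{y\}$ to $0$ and $y$ to $1$ therefore reduces $g$ to the AND of the subformulas that hang off the AND gates of the path. There are none if $d=2$, and they lie in $\Sigma_{d-3}$ otherwise. The claim follows from (F3).

One test decides whether $f'$ is identically $1$. If so, put $D'=\emptyset$. Otherwise, run $\Learn_{d-1}(f',K)$ and let $D'$ be a minterm of $f'$. The set $D=D_0\cup D'$ is positive and avoids $Z(\cF)$. Removing an item of $D'$ makes it negative, by minimality of $D'$. Removing a marked item makes it miss the corresponding maxterm. Hence $D$ is a minterm of $f$, and $|D|<K$ by the stopping rule.

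\textbf{Step 4: Divide the minterm among the components.} For $x\in D$, define
\[
h_x(Y)=f\big((D\cup Y)\setminus\{x\}\big).
\]
By (F1), $h_x$ is the OR of the subformulas that hang off the OR gates on the path from the root to $x$. It is identically $0$ exactly when $x$ is a component by itself, which the test $h_x([N])$ decides.

Apply $\Batch$ to the other functions $h_x$. Each is a nonconstant restriction of the component $g$ containing $x$. The root of $g$ is an OR gate with at least two children, and $D$ meets only one of them. Every other child of this gate is a disjunct of $h_x$ for \emph{all} $x\in D$ that lie in $g$. Thus two of the functions $h_x$ share a relevant item exactly when they have the same home.

We can therefore select exactly one learned function for each component that is not a single item. Denote these components by $g_0,\dots,g_{m-1}$, and the sets of relevant items of the selected functions by $V_0,\dots,V_{m-1}$. If $x\in D$ lies in $g_i$, then for every set $E$ of indices,
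\[
h_x\Big(\bigcup_{j\in E}V_j\Big)=1\iff i\in E.
\]
Indeed, $V_i$ contains all leaves of a disjunct of $h_x$, while the other sets $V_j$ contain no relevant item of $h_x$. So $\lceil\log_2m\rceil$ simultaneous tests read off the binary digits of $i$. Doing this for all $x$ in parallel gives the part $D_i$ of $D$ that lies in $g_i$, for every $i$.

\textbf{Step 5: Learn the components.} We have $g_i(Y)=f((D\setminus D_i)\cup Y)$ for every $Y$. Apply $\Batch$ to these functions. Their homes are distinct, so all of them are learned. Return their AND together with the single-item components found in Step 4. This is a formula for $f$.

\subsubsection{Complexity}
The procedure makes one call to $\Sweep$, three calls to $\Batch$, and at most one further call to $\Learn_{d-1}$. The remaining work takes $O(Kb\Lambda)$ tests and $O(\lambda)$ stages. By \eqref{eq:sweepcost} and Lemma~\ref{lem:batch}, we may take
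\[
t_d=O\big(b^2\Lambda^{2d+1}+b\lambda\,t_{d-1}\big),\qquad
r_d=O\big(\lambda+\lambda\Lambda^{d-1}/\gamma+\lambda\,r_{d-1}\big).
\]
Using \eqref{eq:base} and $\lambda=O(\Lambda)$, induction on $d$ gives
\begin{equation}\label{eq:solved}
t_d=O\big(b^d\Lambda^{2d+1}\big),\qquad r_d=O\big(\lambda^d+\lambda\Lambda^{d-1}/\gamma\big).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:finish}

We reduce the population by the usual random projection (see, e.g., \cite{BH}). Assign the $n$ items independently and uniformly to $N$ bins, and test whole bins at a time. With probability at least $1-\binom k2/N\ge1-1/400$, the relevant items lie in distinct bins. The outcomes are then given by the same tree with bins as its leaves. Run $\Learn_d$ on the bins with $K=k+1$. There are at most $k$ relevant bins, so it returns a formula.

One final stage finds the relevant item within each relevant bin. Choose a minterm containing that bin, and include the other bins of the minterm in the pool. Adding a subset of the chosen bin then gives a positive test exactly when the subset contains its relevant item. So $\lceil\log_2n\rceil$ tests per bin read off the binary digits of that item.

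Each call to $\Learn$ makes at most $3\lambda(k+1)+1$ direct recursive calls and at most $k$ iterations of $\Sweep$. The whole execution therefore has $k^{O(1)}$ iterations, with an exponent that does not depend on $b$ or $C_0$. By \eqref{eq:bad}, for sufficiently large $C_0$, the probability of any bad iteration is at most $1/200$.

We stop with an arbitrary output if the bounds \eqref{eq:solved} would be exceeded or a step cannot be carried out. The stated costs then hold on every run, and the error probability is below $0.01$. All computations take time polynomial in $n$ and $b$.

For part (i), take $b=\lceil k^{\epsilon/(2d)}\rceil$, so that $\lambda=O(1)$ and $\gamma=\Omega(1)$. For part (ii), take $b=2$. \qed

\section{Lower Bound on the Number of Stages}\label{sec:lower}

In this section, $\Pr_p$ denotes probability when the leaves of a formula are independently $1$ with probability $p$. Put
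\[
M=\big\lfloor k^{1/(2d+6)}\big\rfloor,\quad \ell=\tfrac14\log M,\quad Q=\log(10kT),\quad \rho=\frac Q\ell,\quad
\sigma=\frac{\log\rho}{(\ell/2)^{d-2}},\quad R=\Big\lfloor\frac{\log M}{\sigma}\Big\rfloor.
\]
For large $k$, we have $\ell\ge2$ and $\log k\le Q\le2k^c\le M^{1/8}$. It follows that $1\le\log\rho\le\ell/2$, so that $(\log M)/\sigma\ge8$ and
\begin{equation}\label{eq:R}
R=\Theta\left(\frac{(\log k)^{d-1}}{\log(2+\log T/\log k)}\right).
\end{equation}

\subsection{Construction}

\begin{lemma}\label{lem:blocks}
For sufficiently large $k$, there are densities $p_0>p_1>\dots>p_R$ and formulas $g_1,\dots,g_R\in\Sigma_{d-1}$, each with at most $(\ell+1)M^{d-1}$ leaves, such that
\[
{\Pr}_p(g_j=0)\ge e^{-\ell-1}\ \text{ for }p\le p_j,\qquad
{\Pr}_p(g_j=0)\le e^{-Q}\ \text{ for }p\ge p_{j-1}.
\]
\end{lemma}

\begin{proof}
Each $g_j$ has $d-1$ alternating layers of gates, numbered from the bottom, with an OR gate at the top. Let $\theta(p)=-\log(1-p)$ if the bottom gates are ORs, and $\theta(p)=-\log p$ if they are ANDs. Let $p_0>\dots>p_R$ be the densities at which $\theta$ takes the values $1,e^{-\sigma},\dots,e^{-R\sigma}$, sorted in decreasing order. These values lie in $[1/M,1]$, and the values at consecutive densities differ by a factor $e^\sigma$.

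Fix $j$, and give all gates in layer $i$ the same fan-in $a_i$. Let $e^{-\mu_i(p)}$ be the probability that a gate in layer $i$ is $0$ if it is an OR, or $1$ if it is an AND. Then
\[
\mu_1(p)=a_1\theta(p),\qquad\mu_{i+1}(p)=a_{i+1}\,\phi(\mu_i(p)),\qquad\text{where }\phi(\mu)=-\log(1-e^{-\mu}).
\]
Choose $a_1,a_2,\dots$ in turn to be the least integers with $\mu_i(p_j)\ge\ell$. Since $1/M\le\theta(p_j)\le1$, and $e^{-\mu}\le\phi(\mu)\le1$ for $\mu\ge1$, we get
\[
\ell\le\mu_i(p_j)\le\ell+1,\qquad a_1\le(\ell+1)M,\qquad a_i\le(\ell+1)e^{\ell+1}\le M\quad(i\ge2).
\]
This gives the size bound and, by monotonicity, the first probability bound.

For the second, let $\Delta_i=|\log\mu_i(p_{j-1})-\log\mu_i(p_j)|$, so that $\Delta_1=\sigma$. We have $-\phi'(\mu)=1/(e^\mu-1)\ge\phi(\mu)$, so $\log\phi$ has derivative at most $-1$. Hence
\[
\Delta_{i+1}\ge|\mu_i(p_{j-1})-\mu_i(p_j)|\ge\ell\,(1-e^{-\Delta_i})\ge\frac\ell2\min\{\Delta_i,1\}.
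\]
For $i\le d-2$, we have $\sigma(\ell/2)^{i-1}\le2(\log\rho)/\ell\le1$. Induction therefore gives $\Delta_i\ge\sigma(\ell/2)^{i-1}$ for all $i\le d-1$, and in particular $\Delta_{d-1}\ge\log\rho$. The top gate is an OR, so $\mu_{d-1}$ increases with $p$. Thus $\mu_{d-1}(p)\ge\rho\ell=Q$ for $p\ge p_{j-1}$.
\end{proof}

Let the \emph{block} $G_j$ be the AND of $M$ disjoint copies of $g_j$. With all blocks disjoint, put
\[
f_j=G_1\wedge\dots\wedge G_j,\qquad f=f_R.
\]
For large $k$, the number of leaves of $f$ is $\kappa\le R(\ell+1)M^d\le M^{d+1}$. In particular, $RM\le\kappa\le k$ and $\kappa^2/n\le M^{-4}\le0.1$. Lemma~\ref{lem:blocks} gives the following alternative for every $j$ and $p$:
\begin{align}
p\le p_j&\ \Longrightarrow\ {\Pr}_p(G_j=1)\le\exp(-Me^{-\ell-1})=\exp(-M^{3/4}/e)\le\frac1{10T},\label{eq:sparse}\\
p>p_j&\ \Longrightarrow\ {\Pr}_p(G_i=0\text{ for some }i>j)\le RMe^{-Q}\le\frac1{10T}.\label{eq:dense}
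\end{align}

\subsection{Proof of Theorem~\ref{thm:lower}}

Label the leaves of $f$ by independent uniformly random items of $[n]$. With probability at least $0.9$, the labels are distinct and give an instance of Problem~\ref{prob}. Test outcomes are defined even when labels coincide. We may assume that the design respects its limits on tests and stages for every sequence of outcomes.

Suppose that $r<R$. Along with the real run, consider an \emph{ideal run} with the same internal randomness, in which stage $j$ is answered by $f_j$ instead of $f$. In the ideal run, the tests of stage $j$ depend only on the internal randomness and the labels of $G_1,\dots,G_{j-1}$.

Condition on these, and consider a test $X$ of stage $j$. The leaves of $G_j,\dots,G_R$ are independently $1$ with probability $p=|X|/n$. The event $f(X)\ne f_j(X)$ requires both that $G_j(X)=1$ and that $G_i(X)=0$ for some $i>j$. By \eqref{eq:sparse} or \eqref{eq:dense}, it has probability at most $1/(10T)$. Summing over the at most $T$ tests, the two runs coincide with probability at least $0.9$.

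The output of the ideal run is independent of the labels of $G_R$. When the labels are distinct, a minterm of $f$ has at most $\kappa$ items and contains a label of $G_R$. The ideal output has both of these properties with probability at most $\kappa^2/n\le0.1$.

Consequently, the probability that the labels are distinct and the real run succeeds is at most $0.2$. By assumption, it is at least $0.9\cdot\frac12$. This contradiction shows that $r\ge R$, and \eqref{eq:R} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

A design that recovers $f$ also finds a minterm, so Theorem~\ref{thm:lower} gives the lower bound.

For the upper bound, apply Theorem~\ref{thm:upper} with $b=\lfloor(T/k)^{1/(2d)}\rfloor$. Since $T/k\ge k^\epsilon\log_2n$, the number of tests is at most $T$ for large $k$. Moreover, $\log b=\Theta(\log T)$, so $\lambda=O(1)$ and $\gamma=\Theta(\log(2+\log T/\log k))$. The number of stages is $O(1+\Lambda^{d-1}/\gamma)$. The first term is absorbed by the second, because $T\le\exp(k^c)$ implies $\gamma=O(\Lambda)$. \qed

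\section{Conclusion}

We have determined the order of the number of stages needed for hierarchical concomitant group testing of every fixed depth $d\ge2$, for budgets from $k^{1+\epsilon}\log_2n$ to $\exp(k^c)$. Two questions remain open. For $d\ge3$ and a budget of $k\log_2n+k(\log k)^{O(1)}$ tests, with $n$ polynomial in $k$, our bounds on the number of stages differ by a factor $(\log k)^2$. We also do not have matching bounds when the depth grows with $k$.

\begin{thebibliography}{99}
\bibitem{DGV} A. De Bonis, L. G\k{a}sieniec, and U. Vaccaro, ``Optimal two-stage algorithms for group testing problems,'' \emph{SIAM J. Comput.}, vol. 34, 2005.
\bibitem{BS} T. V. Bui and J. Scarlett, ``Concomitant group testing,'' arXiv:2309.04221, 2023.
\bibitem{Li} C. H. Li, ``A sequential method for screening experimental variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 57, 1962.
\bibitem{KUW} R. M. Karp, E. Upfal, and A. Wigderson, ``The complexity of parallel search,'' \emph{J. Comput. Syst. Sci.}, vol. 36, 1988.
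\bibitem{Bop89} R. B. Boppana, ``Amplification of probabilistic Boolean formulas,'' \emph{Advances in Computing Research}, vol. 5, 1989.
\bibitem{Bop97} R. B. Boppana, ``The average sensitivity of bounded-depth circuits,'' \emph{Inform. Process. Lett.}, vol. 63, 1997.
\bibitem{AB} M. Ajtai and M. Ben-Or, ``A theorem on probabilistic constant depth computations,'' in \emph{Proc. STOC}, 1984.
\bibitem{OW} R. O'Donnell and K. Wimmer, ``Approximation by DNF: Examples and counterexamples,'' in \emph{Proc. ICALP}, 2007.
\bibitem{Amano} K. Amano, ``Bounds on the size of small depth circuits for approximating majority,'' in \emph{Proc. ICALP}, 2009.
\bibitem{GKS} S. A. Goldman, M. J. Kearns, and R. E. Schapire, ``Exact identification of read-once formulas using fixed points of amplification functions,'' \emph{SIAM J. Comput.}, vol. 22, 1993.
\bibitem{AHK} D. Angluin, L. Hellerstein, and M. Karpinski, ``Learning read-once formulas with queries,'' \emph{J. ACM}, vol. 40, pp. 185--210, 1993.
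\bibitem{BC} N. H. Bshouty and R. Cleve, ``On the exact learning of formulas in parallel,'' in \emph{Proc. FOCS}, 1992.
\bibitem{BHW} E. Balkanski, O. Hanguir, and S. Wang, ``Learning low degree hypergraphs,'' in \emph{Proc. COLT}, 2022; arXiv:2202.09989.
\bibitem{BH} N. H. Bshouty and C. A. Haddad-Zaknoon, ``Adaptive exact learning of decision trees from membership queries,'' arXiv:1901.07750, 2019.
\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:slope}}\label{app:slope}

Let $H(q)=q\log\frac1q+(1-q)\log\frac1{1-q}$, and let primes denote derivatives with respect to $u$. We prove by induction on $d\ge1$ that, for every $f\in\Pi_d\cup\Sigma_d$ with at most $k$ leaves, the probability $q=\PP_u(f=1)$ satisfies
\begin{equation}\label{eq:entropy}
0\le q'\le\Lambda^{d-1}H(q).
\end{equation}
The lemma will follow from the same calculation. The first inequality is monotonicity. Duality replaces $(u,q)$ by $(-u,1-q)$, so it suffices to treat $\Pi_d$.

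If $d=1$, then $q=p^s$ for some $s$, and $q'=sq(1-p)\le sq\log\frac1p=q\log\frac1q\le H(q)$.

Let $d\ge2$, and write $f$ as the AND of $m\le k$ formulas in $\Sigma_{d-1}$, which are positive with probabilities $q_1,\dots,q_m$. Put
\[
a=1-q,\qquad a_i=1-q_i,\qquad w_i=a_iq/q_i.
\]
Thus $w_i$ is the probability that only the $i$th formula is $0$. From $q=\prod_iq_i$ and the induction hypothesis,
\begin{equation}\label{eq:Phi}
q'\le\Lambda^{d-2}\sum_i\frac q{q_i}H(q_i)=\Lambda^{d-2}\Phi,\qquad\text{where }\ \Phi=q\log\frac1q+\sum_iw_i\log\frac1{a_i}.
\end{equation}
We bound $\Phi$ in two ways.

First, $w_i\le a_i$ and $w:=\sum_iw_i\le a$. Jensen's inequality and the monotonicity of $x\log(ek/x)$ on $(0,1]$ give
\[
\sum_iw_i\log\frac1{a_i}\le\sum_iw_i\log\frac1{w_i}\le w\log\frac kw\le a\log\frac{ek}a.
\]
Since $q\log\frac1q\le a$, we obtain
\begin{equation}\label{eq:one}
\Phi\le a\log\frac1a+(\Lambda-1)a.
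\end{equation}

Second, for $0<x<1$, the inequalities $x\log\frac1x\le1-x$ and $x\log\frac1{kx}\le\frac1k$ imply
\[
\frac x{1-x}\log\frac1x\le x\Big(1+\log\frac1x\Big)\le x(1+\log k)+\frac1k.
\]
Apply this with $x=a_i$, multiply by $q$, and use $\sum_ia_i\le\log\frac1q$. This gives
\begin{equation}\label{eq:two}
\Phi\le(\Lambda-1)\,q\log\frac1q+q.
\end{equation}

We have $\min\{q,a\}\le H(q)$. So \eqref{eq:one} when $a\le1/2$, and \eqref{eq:two} when $q\le1/2$, show that $\Phi\le\Lambda H(q)$. Together with \eqref{eq:Phi}, this completes the induction for \eqref{eq:entropy}.

Finally, $z=\log\frac1a$. By \eqref{eq:Phi} and \eqref{eq:one}, $z'=q'/a\le\Lambda^{d-2}(z+\Lambda)$, which is the claim of the lemma. \qed

\section{Variations of the Model}\label{app:var}

\textbf{Unknown root type.} If only $f\in\Pi_d\cup\Sigma_d$ is known, run the two designs in parallel, each within its budget. If they output different functions, perform one test on which these differ, and keep the output that agrees with it. This doubles the number of tests, plus one, and adds one stage.

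\textbf{Deterministic designs.} There are $n^{O(k)}$ formulas with at most $k$ leaves. Run $O(k\log n)$ independent copies of the design in parallel, and output the function returned most often. By the Chernoff bound and a union bound, some fixed choice of the random bits succeeds for every $f$. Hence deterministic designs exist with the stage counts of Theorem~\ref{thm:upper} and $O(k\log n)$ times as many tests. This argument is not constructive.

\textbf{Noise.} Suppose that each outcome is flipped independently with a fixed probability below $1/2$. In a design with $T$ tests, repeat every test $O(\log T)$ times within its stage, and take the majority outcome. The number of stages is unchanged, and the error probability increases by an arbitrarily small constant.

\end{document}
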